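# When Is Clipped SGD Optimal? The Complexity of Non-Convex Optimization with Bounded Gradient Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be $L$-smooth with initial gap $\Delta$, and let its unbiased stochastic gradients have uncentered $p$-th moment at most $\sigma^p$, where $p\in(1,2]$. Per-sample clipped SGD finds an $\epsilon$-stationary point from $O(T(\sigma/\epsilon)^{p/(p-1)})$ samples, where $T=\Delta L/\epsilon^2$. The moment assumption forces $|\nabla F|\le G$ for some $G\le\sigma$, and the standard hard instances violate it once $\Delta L\gg\sigma^2$. We show that, when $T$ and $G/\epsilon$ exceed an absolute constant, the dimension-free complexity of randomized algorithms at constant success probability is
$$
T\left(\frac{\sigma}{\epsilon}\right)^{\frac{p}{p-1}}\exp\left(-\Theta\left(\frac{\epsilon}{G}\sqrt{\log T}\right)\right),
$$
up to factors depending only on $p$. The known rate is therefore optimal exactly when $\log T=O(G^2/\epsilon^2)$. Beyond this range it can be improved by an unbounded, subpolynomial factor. The faster method skips random blocks of steps and repeats the preceding displacement in their place. The same exponential factor governs optimization with exact gradients and, under the same moment assumption, Goldstein stationarity without smoothness.

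## 1 Introduction

This paper concerns the number of stochastic gradients needed to find a near-stationary point of the problem
$$
\min_{x\in\mathbb R^d}F(x),
$$
where $F$ is $L$-smooth and possibly non-convex, and the starting value exceeds $\inf F$ by at most $\Delta$. The function is accessed through unbiased estimates $g(x,\xi)$ of its gradient. A common way to control their tails is the uncentered moment bound
$$
\mathbb E|g(x,\xi)|^p\le\sigma^p,\qquad p\in(1,2].\tag{1}
$$
For $p=2$ this is a classical assumption in the analysis of SGD. For $p<2$ it allows infinite variance.

Under (1), Nobile and Grohs (2026) prove that per-sample clipped SGD (PS-Clip-SGD) reaches gradient norm $\epsilon$ with
$$
O\left(\frac{\Delta L}{\epsilon^2}\left(\frac\sigma\epsilon\right)^{\frac p{p-1}}\right)\tag{2}
$$
samples. This is also the order of the lower bound of Zhang et al. (2020). That lower bound, however, concerns *centered* moments. Its hard function has gradients of norm comparable to $\sqrt{\Delta L}$, whereas (1) implies $|\nabla F|\le\sigma$ everywhere. The two results therefore apply to the same instances only when $\Delta L\lesssim\sigma^2$. For larger $\Delta L$, the construction gives only a bound of order $(\sigma/\epsilon)^{2+p/(p-1)}$, which does not grow with $\Delta$ or $L$.

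The gap has a geometric cause that is already present without noise. The standard hard function makes an algorithm discover one new orthogonal direction per step. After $N$ steps, the algorithm has descended by order $N$ and moved a distance of order $\sqrt N$. If the gradient is bounded, a long descent must instead travel a proportionally long distance. The trajectory is then nearly straight at most scales, so its future is partly predictable. We determine how much an algorithm can gain from this.

### 1.1 Our contributions

Let $G\le\sigma$ bound $|\nabla F|$, and put $T=\Delta L/\epsilon^2$ and $\rho=(\epsilon/G)\sqrt{\log T}$.

We first give a variant of PS-Clip-SGD that improves (2) by a factor of order $e^{\rho/24}$. It uses no function values. With exact gradients, it shows that the rate $\Delta L/\epsilon^2$ of gradient descent is not optimal on smooth Lipschitz functions as $\Delta L\to\infty$ with $G$ and $\epsilon$ fixed.

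Our main technical result is the converse. If $T$ and $G/\epsilon$ exceed an absolute constant and the dimension is large enough, no randomized algorithm improves (2) by more than a factor of order $e^{C\rho}$. In particular, (2) is optimal under (1) whenever $T\le\exp(O(\sigma^2/\epsilon^2))$. The standard construction covers $T=O(\sigma^2/\epsilon^2)$.

Finally, we prove corresponding upper and lower bounds for finding Goldstein stationary points from stochastic gradients, without assuming that $\nabla F$ is Lipschitz.

### 1.2 Related work

Cutkosky and Mehta (2021) analyze clipping with momentum under (1). Hübler et al. (2025) and Liu and Zhou (2025) attain (2) under centered moments by normalizing the update. The estimator we use is that of Nobile and Grohs (2026), which builds on the truncated mean of Bubeck et al. (2013).

The dimension-free lower bound $\Omega(\Delta L/\epsilon^2)$ is due to Carmon et al. (2020). Their chain function underlies the stochastic bounds of Arjevani et al. (2023) and the heavy-tailed bounds of Zhang et al. (2020) and Fradin et al. (2025). We replace this function, but retain two established techniques. These are random rotation (Woodworth and Srebro, 2016; Carmon et al., 2020) and hiding the next coordinate with Bernoulli noise (Arjevani et al., 2023). Smoothing a hard instance by infimal convolution appears in Guzmán and Nemirovski (2015).

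For Goldstein stationarity with radius $\delta$ and $p=2$, Cutkosky et al. (2023) obtain the rate $\Delta\sigma^2/(\delta\epsilon^3)$. Their matching lower bound requires $\sigma^2\gtrsim\epsilon\Delta/\delta$. Liu et al. (2024) extend the method to heavy tails by clipping, and Kornowski (2026) proves a lower bound of order $\Delta G^2/(\delta\epsilon^3)$ for exact gradients. Our improvement over these rates concerns randomized algorithms in the regime where $\delta$ is exponentially small in $G^2/\epsilon^2$.

Repeating a displacement goes back to the pattern moves of Hooke and Jeeves (1961). The fact that a bounded sequence is predictable from its recent average at a random dyadic scale is used by Drucker (2013) and Qiao and Valiant (2019). Our upper bound rests on the same parallelogram identity. Here, however, each prediction changes the later trajectory, and predictions are made at all scales at once.

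## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\log$ for the natural logarithm, and $p'=p/(p-1)$. The map $\operatorname{clip}_a(v)=\min\{1,a/|v|\}v$ is the projection onto the ball of radius $a$. Inequalities, minima and positive parts $v_+$ of vectors are taken coordinatewise. The projections $P_{\ge i}$, $P_{\le i}$ and $P_{<i}$ keep the indicated coordinates and set the others to zero.

**Assumptions 2.1.** Let $p\in(1,2]$ and $0<G\le\sigma$, and let $x_1\in\mathbb R^d$ be the starting point.

1. $F$ is continuously differentiable, $F(x_1)-\inf F\le\Delta$, and $|\nabla F|\le G$.
2. $F$ is $L$-smooth, that is, $\nabla F$ is $L$-Lipschitz.
3. A query at $x$ returns $g(x,\xi)$ for a fresh independent $\xi$, where $\mathbb E g(x,\xi)=\nabla F(x)$ and $\mathbb E|g(x,\xi)|^p\le\sigma^p$.

Item 3 implies $|\nabla F|\le\sigma$. The choice $G=\sigma$ thus adds nothing to the assumptions of Nobile and Grohs (2026). As is usual in oracle lower bounds, $g(\cdot,\xi)$ need not itself be a gradient field.

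Let $\mathfrak m_p(\epsilon)$ be the least query budget with which, in every dimension, some randomized algorithm returns $\hat x$ satisfying
$$
\mathbb P\big(|\nabla F(\hat x)|\le\epsilon\big)\ge\tfrac12
$$
on every instance of Assumptions 2.1. The algorithm may know all the parameters. Define $\mathfrak m_{\rm ex}(\epsilon)$ in the same way, with item 3 replaced by an oracle returning $(F(x),\nabla F(x))$. Throughout,
$$
T=\frac{\Delta L}{\epsilon^2},\qquad \rho=\frac\epsilon G\sqrt{\log T}.
$$

## 3 Main results

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, whenever $T\ge C$ and $G\ge C\epsilon$,*
$$
c\,T\left(\frac{c\sigma}{\epsilon}\right)^{p'}e^{-C\rho}\ \le\ \mathfrak m_p(\epsilon)\ \le\ C\,T\left(\frac{8\sigma}{\epsilon}\right)^{p'}e^{-\rho/24}
$$
*and*
$$
c\,T e^{-C\rho}\ \le\ \mathfrak m_{\rm ex}(\epsilon)\ \le\ C\,T e^{-\rho/24}.
$$

For fixed $p$, the rate (2) is consequently optimal up to a constant along a sequence of such parameters if and only if $\rho$ stays bounded. This includes the limit $\epsilon\to0$ with the other parameters fixed. If instead $G/\epsilon\ge C$ is fixed and $T\to\infty$, then $\mathfrak m_{\rm ex}=Te^{-\Theta(\sqrt{\log T})}$. This is $T^{1-o(1)}$, but it is eventually smaller than $T/\log^kT$ for every $k$.

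Section 3.1 gives the algorithm, Section 3.2 the lower bound, and Section 3.3 the extension to functions that are not $L$-smooth.

### 3.1 Convergence with skipped steps

Fix a batch size $n$ and a step size $\eta$. The basic step is a PS-Clip-SGD step with an additional projection of the estimate:
$$
A_0(x)=x-\eta\hat g(x),\qquad 
\hat g(x)=\operatorname{clip}_G\left(\frac1n\sum_{k=1}^n\operatorname{clip}_{\sigma k^{1/p}}\big(g(x,\xi_k)\big)\right).\tag{3}
$$
Given a skipping probability $\beta\in[0,1/2]$, define further random maps recursively. To evaluate $A_{j+1}(x)$, compute $y=A_j(x)$ and return
$$
A_{j+1}(x)=\begin{cases}A_j(y)&\text{with probability }1-\beta,\\ y+(y-x)&\text{with probability }\beta.\end{cases}\tag{4}
$$
Every call uses fresh randomness. The second alternative requires no further samples.

The algorithm *Skip-PS-Clip-SGD* of depth $J$ starts from $x=x_1$. For $j=J-1,\dots,0$, it replaces $x$ by $A_j(x)$ with probability $1/2$. Its output $\hat x$ is the final point. When $\beta=0$, this is a uniformly random one of the first $2^J$ iterates of (3).

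**Theorem 3.2.** *Under Assumptions 2.1, let $\eta\le1/(2L)$ and $\beta\le1/2$. Then Skip-PS-Clip-SGD uses at most $(2-\beta)^J$ batches in expectation, and*
$$
\mathbb E|\nabla F(\hat x)|^2\le\frac{2\Delta}{\eta2^J}+8\sigma^2n^{-\frac{2(p-1)}p}+9J\beta^2G^2.
$$
*If $\hat g$ is replaced by the exact gradient, the middle term is absent.*

The first two terms are the guarantee of Nobile and Grohs (2026) for $2^J$ steps. To see where the third comes from, compare the displacements $u,u'$ of two consecutive blocks. Replacing $u'$ by $u$ loses at most $G|u-u'|$ in function value. Computing $u'$ gains a multiple of $|u-u'|^2$ in a potential that penalizes squared displacement. The expected loss per level is therefore of order $\beta^2$, while the saving per level is of order $\beta$. The proof is in Appendix B.

**Corollary 3.3.** *Under Assumptions 2.1, suppose $T\ge1$ and $\epsilon\le G$. Choose*
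$$
\eta=\frac1{2L},\qquad J=\lceil\log_2(64T)\rceil,\qquad \beta=\frac{\epsilon}{12G\sqrt J},\qquad n=\left\lceil(8\sigma/\epsilon)^{p'}\right\rceil.
$$
*Then $\mathbb E|\nabla F(\hat x)|^2\le\epsilon^2/4$, and the expected number of batches is at most $128\,Te^{-\rho/24}$.*

### 3.2 The lower bound

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. Let $T\ge C$ and $\sigma\ge G\ge C\epsilon$, and let $d$ be sufficiently large in terms of the parameters. For every randomized algorithm making at most*
$$
c\,T(c\sigma/\epsilon)^{p'}e^{-C\rho}
$$
*queries, there is an instance of Assumptions 2.1 in $\mathbb R^d$ on which $\mathbb P(|\nabla F(\hat x)|>\epsilon)\ge4/5$. With exact values and gradients, the same holds for $c\,Te^{-C\rho}$ queries.*

The construction starts from a reward on $[0,\infty)^N$ of the form
$$
z\mapsto\min_i\{\lambda i+K|P_{\ge i}z|\}.
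$$
This function is $K$-Lipschitz, and it is at most $\lambda(i+1)$ when only the first $i$ coordinates are nonzero. Tails of many different sizes can attain the minimum together. For this reason, its guaranteed slope is only of order $K/\sqrt{\log N}$.

Integrating over $\lambda\in[1,e^I]$ against $d\lambda/\lambda$ multiplies the slope by $I$ and the range by about $e^I$. A constant slope is reached at $I\approx\sqrt{\log N}/K$, which gives the exponent in the theorem.

The integral has Lipschitz constant $KI$, which is too large. We reduce it to $O(K)$ by an infimal convolution. The main step is to show that this creates no stationary points. The proof is in Appendix C.

### 3.3 Without smoothness

For $\delta>0$, the Goldstein stationarity measure is
$$
|\nabla F(x)|_\delta=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla F(y):|y-x|\le\delta\}\big).
$$
Define $\mathfrak m_p(\delta,\epsilon)$ like $\mathfrak m_p(\epsilon)$, using this measure and dropping item 2 of Assumptions 2.1.

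**Theorem 3.5.** *Let $T_\delta=\Delta/(\delta\epsilon)$ and $\rho_\delta=(\epsilon/G)\sqrt{\log T_\delta}$. There are absolute constants $c,C>0$ such that, whenever $T_\delta\ge C$ and $G\ge C\epsilon$,*
$$
c\,T_\delta\left(\frac{c\sigma}\epsilon\right)^{p'}e^{-C\rho_\delta}\le\mathfrak m_p(\delta,\epsilon)\le C\,T_\delta\left(\frac{128\sigma}\epsilon\right)^{p'}e^{-\rho_\delta/24}.
$$

For the upper bound, we let $A_0$ be one epoch of the method of Cutkosky et al. (2023), with clipped gradients. The proof is in Appendix D.

## 4 Conclusion

Under an uncentered moment bound, the complexity of non-convex optimization differs from the familiar rate by the factor $\exp(-\Theta((\epsilon/G)\sqrt{\log T}))$. This establishes the optimality of the PS-Clip-SGD rate over an exponentially larger range of $T$ than the standard construction covers. It also shows that the rate stops being optimal beyond that range.

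The results have several limitations. The constants in the two exponents differ, as do the factors depending on $p$. The improvement becomes large only when $T$ is exponential in $G^2/\epsilon^2$, so we claim no practical benefit from skipping. The lower bound requires high dimension and a sufficiently large ratio $G/\epsilon$. It remains open whether it holds when the oracle must be the gradient of a sample loss.

## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

S. Bubeck, N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory* 59.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.

F. H. Clarke (1975). Generalized gradients and applications. *Transactions of the AMS* 205.

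A. Cutkosky and H. Mehta (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.

A. Cutkosky, H. Mehta and F. Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29.

A. Drucker (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5.

A. Fradin, A. Sadiev, L. Condat and P. Richtárik (2025). Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713.

C. Guzmán and A. Nemirovski (2015). On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31.

R. Hooke and T. A. Jeeves (1961). "Direct search" solution of numerical and statistical problems. *Journal of the ACM* 8.

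F. Hübler, I. Fatkhullin and N. He (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.

G. Kornowski (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

L. Liu, Y. Wang and L. Zhang (2024). High-probability bound for non-smooth non-convex stochastic optimization with heavy tails. *ICML*.

Z. Liu and Z. Zhou (2025). Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. *ICLR*.

D. Nobile and P. Grohs (2026). Robust and fast training via per-sample clipping. arXiv:2605.02701.

M. Qiao and G. Valiant (2019). A theory of selective prediction. *COLT*.

B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar and S. Sra (2020). Why are adaptive methods good for attention models? *NeurIPS*.

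M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Known results used in the proofs

**Lemma A.1** (Nobile and Grohs, 2026, Appendix B). *If $Y_1,\dots,Y_n$ are i.i.d. random vectors with $\mathbb E|Y_1|^p\le\sigma^p$ and $p\in(1,2]$, then*
$$
\mathbb E\left|\frac1n\sum_{k=1}^n\operatorname{clip}_{\sigma k^{1/p}}(Y_k)-\mathbb EY_1\right|^2\le8\sigma^2n^{-2/p'}.
$$

The next lemma combines the subdifferential formula for a maximum (Clarke, 1975) with standard properties of the Moreau envelope of a weakly convex function (see Davis and Drusvyatskiy, 2019).

**Lemma A.2.** *Let $f_z$, for $z$ in a closed set $Z\subset\mathbb R^N$, be $\ell$-smooth functions such that $f_z(x)$ and $\nabla f_z(x)$ are jointly continuous. Suppose that, for $x$ in any bounded set, $\Phi_0(x)=\max_{z\in Z}f_z(x)$ is attained in a bounded subset of $Z$. Then the problem*
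$$
\Phi(x)=\min_{x'}\{\Phi_0(x')+\ell|x'-x|^2\}
$$
*is strongly convex, and $\Phi$ is $6\ell$-smooth. Its minimizer $\tilde x$ satisfies*
$$
\nabla\Phi(x)=2\ell(x-\tilde x)\in\operatorname{conv}\{\nabla f_z(\tilde x):f_z(\tilde x)=\Phi_0(\tilde x)\}.
$$

**Lemma A.3** (Zinkevich, 2003). *If $d_1=0$ and $d_{t+1}=\operatorname{clip}_D(d_t-\alpha g_t)$ with $\alpha>0$, then*
$$
\sum_{t=1}^m\langle g_t,d_t\rangle\le-D\left|\sum_{t=1}^mg_t\right|+\frac{D^2}{2\alpha}+\frac\alpha2\sum_{t=1}^m|g_t|^2.
$$

## B Proof of the upper bound

We first analyze skipping for an arbitrary basic step.

**Proposition B.1.** *Let $F$ be $G$-Lipschitz with $F(x_1)-\inf F\le\Delta$. Let $A_0$ be a random map with $|A_0(x)-x|\le G\eta$. Define $A_j$ and $\hat x$ as in Section 3.1, with $\beta\le1/2$. Put $\eta_j=2^j\eta$ and*
$$
\Psi_j(x)=\mathbb E\left[F(x)-F(A_j(x))-\frac{|A_j(x)-x|^2}{4\eta_j}\right].
$$
*Then computing $\hat x$ takes at most $(2-\beta)^J$ calls to $A_0$ in expectation, and*
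$$
\frac{\mathbb E\Psi_0(\hat x)}\eta\le\frac\Delta{\eta2^J}+\frac92J\beta^2G^2.
$$

*Proof.* By induction, $|A_j(x)-x|\le G\eta_j$, and $A_j$ makes $(2-\beta)^j$ calls in expectation. The expected total is $\frac12\sum_{j<J}(2-\beta)^j\le(2-\beta)^J$.

Let $y=A_j(x)$, $u=y-x$ and $u'=A_j(y)-y$. For the analysis, we draw $u'$ whether or not the second block is skipped. Set $r=|u-u'|$ and
$$
S=F(x)-F(y+u')-\frac{|u|^2+|u'|^2}{4\eta_j},
$$
so that $\mathbb ES=\Psi_j(x)+\mathbb E\Psi_j(y)$.

If the second block is computed, the parallelogram identity gives
$$
F(x)-F(y+u')-\frac{|u+u'|^2}{8\eta_j}=S+\frac{r^2}{8\eta_j}.
$$
If it is skipped, the Lipschitz bound and $|u|+|u'|\le2G\eta_j$ give
$$
F(x)-F(y+u)-\frac{|2u|^2}{8\eta_j}\ge S-Gr-\frac{|u|^2-|u'|^2}{4\eta_j}\ge S-\frac32Gr.
$$
The skipping decision is independent of $(u,u')$. For every $r$,
$$
\frac{(1-\beta)r^2}{8\eta_j}-\frac32\beta Gr\ge-\frac{9\beta^2G^2\eta_j}{2(1-\beta)}\ge-9\beta^2G^2\eta_j.
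$$
Hence
$$
\frac{\Psi_{j+1}(x)}{\eta_{j+1}}\ge\frac12\frac{\Psi_j(x)}{\eta_j}+\frac12\frac{\mathbb E\Psi_j(A_j(x))}{\eta_j}-\frac92\beta^2G^2.
$$
The two weights $1/2$ are those of the algorithm's coin at level $j$. Apply this inequality for $j=J-1,\dots,0$ and use $\Psi_J(x_1)\le\Delta$. ∎

*Proof of Theorem 3.2.* Write $\hat g=\hat g(x)$. Smoothness and $\eta\le1/(2L)$ give
$$
F(x)-F(x-\eta\hat g)\ge\eta\langle\nabla F(x),\hat g\rangle-\frac\eta4|\hat g|^2
=\frac\eta2\Big(|\nabla F(x)|^2-|\hat g-\nabla F(x)|^2\Big)+\frac\eta4|\hat g|^2.
$$
Since $|\nabla F(x)|\le G$, the outer projection in (3) does not increase the estimation error. Lemma A.1 therefore yields
$$
\frac{\Psi_0(x)}\eta\ge\frac12\left(|\nabla F(x)|^2-8\sigma^2n^{-2/p'}\right).
$$
With exact gradients the error term vanishes. Now apply Proposition B.1. ∎

*Proof of Corollary 3.3 and of the upper bounds in Theorem 3.1.* The three terms in Theorem 3.2 are at most $\epsilon^2/16$, $\epsilon^2/8$ and $\epsilon^2/16$. Since $J\ge\log T$,
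$$
(2-\beta)^J\le2^Je^{-\beta J/2}\le128\,Te^{-\rho/24}.
$$
This proves the corollary. To obtain a fixed budget, stop the algorithm if it would exceed four times this number of batches. By Markov's inequality, this event and the event $|\nabla F(\hat x)|>\epsilon$ each have probability at most $1/4$. ∎

## C Proof of the lower bound

Fix an integer $N\ge1$ and a real number $K\ge1$, and put
$$
I=2+\frac{\sqrt{\log N}}K,\qquad M=e^I,\qquad a=222K.
$$

### C.1 A reward built from tail norms

For $z\in[0,\infty)^N$, let $\tau_i(z)=|P_{\ge i}z|$ for $1\le i\le N+1$, so that $\tau_{N+1}=0$. Define
$$
H(z)=\int_1^M\min_{1\le i\le N+1}\{\lambda i+K\tau_i(z)\}\,\frac{d\lambda}\lambda.
$$
This function is continuous and nondecreasing in each coordinate, and $0\le H\le2MN$.

Given $z$, let $i(\lambda)$ be the smallest minimizing index. Let $m_i$ be the measure of $\{\lambda\in[1,M]:i(\lambda)=i\}$ under $d\lambda/\lambda$, so that $\sum_im_i=I$. Comparison with the index $N+1$ shows that
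$$
m_i>0\quad\Longrightarrow\quad\tau_i(z)\le MN.\tag{5}
$$
Keeping the same indices at another point $z'\ge0$ gives
$$
H(z')\le H(z)+K\sum_im_i\big(\tau_i(z')-\tau_i(z)\big).\tag{6}
$$
The following lemma reverses (6), with an error that does not depend on $I$.

**Lemma C.1.** *If $0\le z'\le2z$, then*
$$
H(z')\ge H(z)+K\sum_im_i\big(\tau_i(z')-\tau_i(z)\big)-54K|z'-z|.
$$

*Proof.* Put $u=z'-z$ and $R=|u|$, and assume $R>0$. Write
$$
\tau_k=\tau_k(z),\qquad\tau_k'=\tau_k(z'),\qquad w_k=\tau_k-\tau_{k+1},\qquad w_k'=\tau_k'-\tau_{k+1}'.
$$

*Step 1: reduction to a relative entropy.* Let $\varphi$ be the greatest convex function on $[0,\tau_1]$ with $\varphi(\tau_i)\le i$ for all $i$. It is strictly decreasing, and $\varphi(\tau_1)=1$. Set $b_k=\varphi(\tau_{k+1})-\varphi(\tau_k)$. If $z_k=0$, then $b_k=w_k=w_k'=0$, and we omit $k$ from the sums below.

Every index $j$ satisfies $j\ge\varphi(\tau_j)=1+\sum_{k<j}b_k$. Therefore
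$$
\min_j\{\lambda j+K\tau_j'\}\ge\lambda+\sum_k\min\{\lambda b_k,Kw_k'\}.\tag{7}
$$
Now let $i=i(\lambda)$. The line $t\mapsto i-(K/\lambda)(t-\tau_i)$ lies below all the points $(\tau_j,j)$, so it supports $\varphi$ at $\tau_i$. It follows that $\lambda b_k\le Kw_k$ for $k<i$, and $\lambda b_k\ge Kw_k$ for $k\ge i$. It also follows that $\varphi(\tau_i)=i$, whence
$$
\lambda i+K\tau_i'=\lambda+\sum_{k<i}\lambda b_k+\sum_{k\ge i}Kw_k'.\tag{8}
$$
Subtract (7) from (8). The $k$-th term on the right vanishes unless $\lambda b_k$ lies between $Kw_k$ and $Kw_k'$. In that case it is at most $|\lambda b_k-Kw_k'|$. Integrating against $d\lambda/\lambda$, we find that the two sides of (6) differ by at most $K\sum_kD_k$, where
$$
D_k=\int_{w_k'}^{w_k}(t-w_k')\frac{dt}t=w_k(r_k\log r_k-r_k+1),\qquad r_k=\frac{w_k'}{w_k}.
$$

*Step 2: the bound $\sum_kD_k\le54R$.* Let $S_k=\tau_k+\tau_{k+1}$ and $S_k'=\tau_k'+\tau_{k+1}'$. Then $w_k=z_k^2/S_k$ and $|S_k-S_k'|\le2R$. Whenever $S_k'>0$,
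$$
r_k=\frac{(z_k')^2}{z_k^2}\cdot\frac{S_k}{S_k'}.
$$

Suppose first that $S_k\ge4R$. Then $S_k'\ge S_k/2$, and $z_k'\le2z_k$ gives
$$
|r_k-1|\le\frac{6|u_k|}{z_k}+\frac{4R}{S_k}.
$$
Since $D_k\le w_k(r_k-1)^2$, these indices contribute at most
$$
\sum_{S_k\ge4R}\left(\frac{72u_k^2}{S_k}+\frac{32R^2w_k}{S_k^2}\right)
\le18R+32R^2\int_0^\infty\frac{dt}{\max\{t,4R\}^2}=34R.
$$

Suppose next that $S_k<4R$. The corresponding $w_k$ sum to at most $4R$. If $w_k'>0$, then $r_k\le16R/t$ for every $t\in(\tau_{k+1}',\tau_k']$. Since $D_k\le w_k+w_k'(\log r_k)_+$, these indices contribute at most
$$
4R+\int_0^{16R}\log(16R/t)\,dt=20R.\qquad∎
$$

### C.2 Reducing the Lipschitz constant

For $b>0$, let
$$
h_b(v)=\begin{cases}\frac12|v_+|^2,&|v_+|\le b,\\ b|v_+|-\frac12b^2,&|v_+|>b.\end{cases}
$$
This function is convex and $1$-smooth, with $\nabla h_b(v)=\operatorname{clip}_b(v_+)$.

Fix $y\ge0$ and minimize $H(z)+h_a(y-z)$ over $z\ge0$. Replacing $z$ by $\min\{z,y\}$ leaves $(y-z)_+$ unchanged and does not increase $H$. Hence minimizers with $0\le z\le y$ exist, and they form a compact set. We call them *optimal for $y$*. For such a $z$, write
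$$
v=y-z,\qquad\zeta=\operatorname{clip}_a(v)=\kappa v,\quad\kappa\in(0,1].
$$

Let $\bar k$ be the last index with $z_{\bar k}>0$, or $\bar k=0$ if $z=0$. By (6), the point $z$ also minimizes $K\sum_im_i\tau_i(z')+h_a(y-z')$ over $z'\ge0$. For $k\le\bar k$, the first-order condition gives
$$
\zeta_k=\gamma_kz_k,\qquad\gamma_k=K\sum_{i\le k}\frac{m_i}{\tau_i(z)}.\tag{9}
$$
This includes the case $z_k=0$, where the condition reads $-\zeta_k\ge0$. The numbers $\gamma_k$ are nondecreasing, so
$$
z_k=\nu_ky_k\quad\text{with}\quad1\ge\nu_1\ge\dots\ge\nu_N\ge0.\tag{10}
$$
Here $\nu_k=\kappa/(\kappa+\gamma_k)$ for $k\le\bar k$, and $\nu_k=0$ for $k>\bar k$.

There may be many optimal points. We show that their vectors $\zeta$ all correlate with a single direction.

**Lemma C.2.** *Suppose that $y\ge0$ and $1/8\le\tau_{i_*}(y)\le1$ for some $i_*\le N$. Then there is $e\ge0$ with $|e|\le1$ such that $\langle\zeta,e\rangle\ge1/32$ for every $z$ that is optimal for $y$.*

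*Proof.* Choose an optimal $\bar z$ for which $\bar v=y-\bar z$ has the largest norm, and put $R=|\bar v|$.

*Case 1: $R>a$.* Let $j$ be the first index with $\tau_j(y)\le2R$, and set $E=\bar v+P_{\ge j}y$. Then $E\ge0$ and $|E|\le3R$.

Take any optimal $z$. By (10), the indices with $\nu_k<1/2$ form a tail. On this tail $y_k\le2v_k$, so $y$ has norm at most $2R$ there. The tail is therefore contained in $\{k\ge j\}$, and $z_k\ge v_k$ for $k<j$.

Put $z'=\min\{\bar z,2z\}$. Considering $k<j$ and $k\ge j$ separately, we obtain
$$
z'-z=\min\{v-\bar v,z\}\ge v-E,\qquad|z'-z|\le2R.
$$
Both $z$ and $z'$ vanish after $\bar k$. Convexity of the norm and (9) thus give
$$
K\sum_im_i\big(\tau_i(z')-\tau_i(z)\big)\ge\langle\zeta,z'-z\rangle\ge\langle\zeta,v-E\rangle.
$$
By monotonicity of $H$ and Lemma C.1,
$$
H(\bar z)\ge H(z')\ge H(z)+\langle\zeta,v\rangle-\langle\zeta,E\rangle-108KR.
$$
Optimality of both points means that $H(\bar z)-H(z)=h_a(v)-h_a(\bar v)$. Convexity of $h_a$ gives $\langle\zeta,v\rangle\ge h_a(v)$. Hence
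$$
\langle\zeta,E\rangle\ge h_a(\bar v)-108KR\ge\frac{aR}2-108KR=3KR.
$$
The vector $e=E/(3R)$ has the required property.

*Case 2: $R\le a$.* Now $\zeta=v$ for every optimal point. Let $i_0\le i_*$ be the first index with $\tau_{i_0}(y)\le2MN$. Define
$$
\hat y=\frac{P_{\ge i_*}y}{\tau_{i_*}(y)},\qquad
u_k=\begin{cases}y_k/\tau_{\min\{k,i_*\}}(y),&k\ge i_0,\\0,&k<i_0.\end{cases}
$$
Using $1-t\le-\log t$ and the definition of $I$, we get
$$
|u|^2=1+\sum_{i_0\le k<i_*}\left(1-\frac{\tau_{k+1}(y)^2}{\tau_k(y)^2}\right)
\le1+2\log(16MN)\le5K^2I^2.\tag{11}
$$
We take $e=\frac12(\hat y+u/|u|)$.

Let $z$ be optimal. If $\langle v,\hat y\rangle\ge\tau_{i_*}(y)/2$, then $\langle\zeta,e\rangle\ge1/32$ and we are done. Otherwise,
$$
\langle P_{\ge i_*}z,y\rangle>\tfrac12\tau_{i_*}(y)^2.
$$
In particular $\bar k\ge i_*$, and (10) gives $\nu_k>1/2$ for all $k\le i_*$. Consequently, for every $i\le i_*$,
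$$
\langle P_{\ge i}z,y\rangle\ge\tfrac12\tau_i(y)^2,\qquad\text{and hence}\qquad\tau_i(y)\le2\tau_i(z).\tag{12}
$$
Suppose $i\le i_*$ and $m_i>0$. Then (5) and (12) give $i\ge i_0$. Thus $u_k\ge y_k/\tau_i(y)$ for $k\ge i$, and
$$
\langle P_{\ge i}z,u\rangle\ge\tfrac12\tau_i(y)\ge\tfrac12\tau_i(z).
$$
By (9), it follows that
$$
\langle\zeta,u\rangle\ge\frac K2\sum_{i\le i_*}m_i.\tag{13}
$$

To bound the last sum, replace $z$ by $P_{<i_*}z$. Every $\lambda$ with $i(\lambda)>i_*$ can now use the index $i_*$ and save at least $\lambda\ge1$. So $H$ decreases by at least $\sum_{i>i_*}m_i$. On the other hand, $h_a\le\frac12|\cdot|^2$, with equality at $v$. So the term $h_a$ increases by at most $\frac12\tau_{i_*}(y)^2\le\frac12$. Optimality forces $\sum_{i>i_*}m_i\le1/2$.

Now (13) gives $\langle\zeta,u\rangle\ge KI/4$. By (11), $\langle\zeta,e\rangle\ge1/(8\sqrt5)\ge1/32$. ∎

### C.3 A smooth chain with bounded gradient

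**Proposition C.3.** *There is an absolute constant $\ell_1\ge2$ such that, for all $N,K\ge1$, some function $\Phi:\mathbb R^N\to\mathbb R$ has the following properties.*

*(a) $\Phi(0)-\inf\Phi\le15N\exp(\sqrt{\log N}/K)$.*

*(b) $\Phi$ is $\ell_1$-smooth and $|\nabla\Phi|\le\ell_1K$.*

*(c) For $i\le N$, consider the set where $|x_k|\le1/16$ for all $k\ge i$. On this set, $\Phi$ and $\nabla\Phi$ depend only on $x_1,\dots,x_i$. Moreover, $|\partial_i\Phi|\le1$ and $\partial_k\Phi=0$ for $k>i$.*

*(d) If $|x_N|\le1/16$, then $|\nabla\Phi(x)|\ge1/64$.*

*(e) There is $W<\infty$ such that $\langle\nabla\Phi(x),x\rangle\ge-W$ for all $x$.*

*Proof.* Put $\theta=1/8$, and fix two smooth functions on $\mathbb R$:

- $\Gamma$ equals $0$ on $(-\infty,\theta]$ and $4\theta$ on $[2\theta,\infty)$, with $0\le\Gamma'\le5$.
- $\omega$ equals $1$ on $(-\infty,1]$ and $0$ on $[3,\infty)$, with $-1\le\omega'\le0$.

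With the convention $x_0=1$, define
$$
s_k(x)=x_k-\theta+\Gamma(x_{k-1})\omega(x_k),\qquad1\le k\le N.
$$
The Jacobian $Ds$ has nonnegative entries, diagonal entries at least $1/2$, and operator norm at most $6$. For $z\ge0$, set
$$
f_z(x)=-H(z)-h_a(s(x)-z)+h_1(-x-\theta\mathbf1),\qquad\Phi_0(x)=\max_{z\ge0}f_z(x).
$$
Writing $\zeta=\nabla h_a(s(x)-z)$, we have
$$
\nabla f_z(x)=-Ds(x)^\top\zeta-\operatorname{clip}_1\big((-x-\theta\mathbf1)_+\big)\le0,
\qquad|\nabla f_z(x)|\le6a+1.\tag{14}
$$

The functions $f_z$ are $\ell$-smooth for an absolute constant $\ell>8$. Indeed, $\zeta$ is $6$-Lipschitz in $x$, so the only term to check in the derivative of (14) is $\sum_k\zeta_k\nabla^2s_k$. The matrix $\nabla^2s_k$ is uniformly bounded, involves only coordinates $k-1$ and $k$, and vanishes for $x_k\ge3$. For $x_k\le3$ we have $0\le\zeta_k\le(s_k)_+\le4$. The sum is thus tridiagonal with entries bounded by an absolute constant.

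Put $y=s(x)_+$. For $z\ge0$, we have $(s(x)-z)_+=(y-z)_+$. Every maximizer in $\Phi_0(x)$ can therefore be replaced by a point that is optimal for $y$, without changing (14). Lemma A.2 applies, and we let $\Phi$ be the envelope defined there.

*Proof of (a) and (b).* We have $\Phi(0)\le\Phi_0(0)\le0$ and $\inf\Phi\ge\inf\Phi_0\ge-2MN$. Since $2e^2<15$, this gives (a). Property (b) follows from Lemma A.2 and (14).

*Proof of (c).* Let $Q=\{x':|x_k'|\le\theta\text{ for all }k\ge i\}$. On $Q$ we have $s_i\le1/2$ and $s_k\le0$ for $k>i$. The term $h_1$ does not involve the coordinates $k\ge i$ there. Consequently, on $Q$, each $f_z$ is independent of the coordinates after $i$ and is $\frac12$-Lipschitz in coordinate $i$. The same holds for $\Phi_0$.

Suppose $|x_k|\le\theta/2$ for all $k\ge i$, and minimize $\Phi_0(x')+\ell|x'-x|^2$ over $Q$. The minimizer satisfies
$$
x_k'=x_k\quad(k>i),\qquad|x_i'-x_i|\le\frac1{2\ell}<\frac\theta2.
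$$
It lies in the interior of $Q$, so by convexity it is the global minimizer $\tilde x$. Its first $i$ coordinates and the minimum value depend only on $x_1,\dots,x_i$. The identity $\nabla\Phi(x)=2\ell(x-\tilde x)$ proves (c).

*Proof of (d).* The preceding argument with $i=N$ gives $\tilde x_N\le\theta$. By Lemma A.2, it suffices to bound from below every convex combination of the vectors (14) at $\tilde x$, taken over maximizing $z$.

If some $\tilde x_k<-2\theta$, the second term in (14) has norm at least $\theta$. This term does not depend on $z$, and the first term has the same sign. The claim follows in this case.

Otherwise $\tilde x\ge-2\theta\mathbf1$. Put $y=s(\tilde x)_+$. The definition of $s$ gives the implications
$$
\tilde x_{k-1}\ge2\theta\ \Longrightarrow\ y_k\ge\theta,
\qquad\qquad y_k\ge5\theta\ \Longrightarrow\ \tilde x_k\ge2\theta.
$$
In particular, $y_1\ge\theta$ and $y_N<5\theta$.

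Let $i_*$ be the last index with $\tau_{i_*}(y)\ge\theta$. Either $i_*=N$ or $y_{i_*+1}<\theta$, and in both cases $y_{i_*}<5\theta$. Hence $\theta\le\tau_{i_*}(y)\le6\theta$, and Lemma C.2 applies. Since $Ds^\top\zeta\ge\zeta/2$, its direction $e$ satisfies
$$
\langle-\nabla f_z(\tilde x),e\rangle\ge\tfrac12\langle\zeta,e\rangle\ge\tfrac1{64}
$$
for every maximizing $z$. This proves (d).

*Proof of (e).* At an optimal point, $h_a(v)\le2MN$, so $|v|\le2MN+a$. Put $X=3MN+a+1$. If $x_k\ge X$, then every $z$ that is optimal for $s(x)_+$ has $z_k>MN$. By (5), $m_i=0$ for all $i\le k$, and (9) gives $\zeta_k=0$. As $\Gamma'(x_k)=0$ as well, we obtain $\partial_kf_z(x)=0$.

By Lemma A.2 and (14), $\nabla\Phi(x)\le0$, and so $\tilde x\ge x$. Hence $\partial_k\Phi(x)=0$ whenever $x_k\ge X$. It follows that $\langle\nabla\Phi(x),x\rangle\ge-X\sqrt N\,\ell_1K$. ∎

### C.4 Noise and random rotation

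*Proof of Theorem 3.4.* We may assume that the starting point is $0$.

*Step 1: hiding the next coordinate.* For $z\in\mathbb R^N$, let $i=i(z)\in\{1,\dots,N+1\}$ be the least index such that $|z_k|\le1/16$ for all $k\ge i$. With $\xi\sim\operatorname{Bernoulli}(q)$, define
$$
g_0(z)=P_{<i}\nabla\Phi(P_{<i}z),\qquad
g(z,\xi)=g_0(z)+\frac\xi q\big(\nabla\Phi(z)-g_0(z)\big).
$$
This oracle is unbiased. By (b) and (c),
$$
|\nabla\Phi(z)-g_0(z)|\le1+\frac{\ell_1}{16}\le\ell_1.
$$
Given $i(z)$, the vector $g(z,\xi)$ depends only on the first $i(z)-1+\xi$ coordinates of $z$ and is supported on those coordinates.

*Step 2: embedding in $\mathbb R^d$.* Fix a smooth function $\chi$ with $0\le\chi'\le1$, such that $\chi(t)=t$ for $t\le2$ and $\chi(t)=3$ for $t\ge4$. For $R\ge1$, put
$$
\pi(x)=R\,\chi(|x|/R)\frac x{|x|}.
$$
Then $|\pi|\le3R$. The Jacobian $D\pi$ has norm at most $1$ and is $O(1/R)$-Lipschitz, uniformly in $d$.

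For a matrix $U$ with orthonormal columns $u_1,\dots,u_N\in\mathbb R^d$, define
$$
F_U(x)=\Phi(U^\top\pi(x))+\Lambda(x),\qquad\Lambda(x)=h_1(|x|-R),
$$
$$
g_U(x,\xi)=D\pi(x)^\top U\,g(U^\top\pi(x),\xi)+\nabla\Lambda(x).
$$
The oracle $g_U$ is unbiased, and $F_U$ satisfies the gap bound (a). Put $\ell_2=\ell_1+2$. If $R$ is large enough in terms of $K$, then $F_U$ is $\ell_2$-smooth and
$$
|\nabla F_U|\le\ell_2K,\qquad|g_U(x,\xi)|\le\ell_2K+\ell_2\xi/q.\tag{15}
$$

Let $z=U^\top\pi(x)$. We claim that, if $R$ is also large enough in terms of $W$,
$$
|z_N|\le\tfrac1{16}\quad\Longrightarrow\quad|\nabla F_U(x)|\ge\tfrac1{100}.\tag{16}
$$
For $|x|\le R$, this follows from (d). For $R<|x|\le2R$, the gradient is $U\nabla\Phi(z)+tx/|x|$ with $t\in[0,1]$. By (d) and (e), its squared norm is at least $64^{-2}-2W/R$. For $|x|>2R$, its radial component is
$$
1+\frac{\chi'(|x|/R)}{|\pi(x)|}\langle\nabla\Phi(z),z\rangle\ge1-\frac W{2R}.
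$$
This proves (16).

*Step 3: each success reveals at most one column.* Draw $U$ uniformly at random. Consider an algorithm making $m\le N/(10q)$ queries, and regard its output as query $m+1$. Put $k_t=\xi_1+\dots+\xi_t$, with $k_0=0$.

Define an auxiliary run with the same algorithmic randomness and the same $\xi_t$. In this run, query $t$ is answered by the formula for $g_U$, with all columns of $U$ after $k_t$ set to zero. Its $t$-th query $\bar x_t$ depends on $U$ only through the first $k_{t-1}$ columns.

Condition on these columns, on the algorithmic randomness, and on all the $\xi$'s. Each later column is then uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence, for $k>k_{t-1}$, the conditional second moment of $\langle u_k,\pi(\bar x_t)\rangle$ is at most $9R^2/(d-N)$. For large enough $d$, Markov's inequality and a union bound show that, with probability at least $9/10$,
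$$
|\langle u_k,\pi(\bar x_t)\rangle|\le\tfrac1{16}\qquad\text{for all }t\le m+1\text{ and }k_{t-1}<k\le N.
$$

On this event, $i(U^\top\pi(\bar x_t))\le k_{t-1}+1$. Setting the columns after $k_t$ to zero does not change this index. By Step 1, it does not change the answer either. By induction, the true and auxiliary runs coincide.

Markov's inequality also gives $\mathbb P(k_m\ge N)\le1/10$. With probability at least $4/5$, the output therefore satisfies the hypothesis of (16). By averaging, the same holds for some fixed $U$.

For $q=1$, the oracle returns the exact gradient. By (c), the argument remains valid if function values are returned as well.

*Step 4: scaling.* Put $\mu=101\epsilon$ and
$$
K=\frac G{2\ell_2\mu},\qquad
q=\left(\frac{2\ell_2\mu}\sigma\right)^{p'},\qquad
N=\left\lfloor\frac{T\exp(-\sqrt{\log T}/K)}{15\cdot101^2\,\ell_2}\right\rfloor.
$$
If the constant $C$ in the theorem is large enough, then $K\ge1$, $q\le1$ and $N\ge1$. Consider the function and oracle
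$$
F(x)=\frac{\ell_2\mu^2}L\,F_U\!\left(\frac{Lx}{\ell_2\mu}\right),\qquad
(x,\xi)\mapsto\mu\,g_U\!\left(\frac{Lx}{\ell_2\mu},\xi\right).
$$
The function $F$ is $L$-smooth, and $|\nabla F|\le G/2$. Its initial gap is at most $\Delta$, by (a) and $N\le T$. By (15) and Minkowski's inequality, the oracle has $L^p$ norm at most
$$
\ell_2\mu K+\ell_2\mu q^{-1/p'}=\frac G2+\frac\sigma2\le\sigma.
$$
Thus Assumptions 2.1 hold.

By Step 3, an algorithm making at most $N/(10q)$ queries has $|\nabla F(\hat x)|\ge\mu/100>\epsilon$ with probability at least $4/5$. Since $\sqrt{\log T}/K=202\ell_2\rho$, this is the asserted bound. Taking $q=1$ gives the statement for exact oracles. The lower bounds in Theorem 3.1 follow. ∎

## D Proof of the result without smoothness

*Proof of Theorem 3.5.* If $F$ is $L$-smooth with $L=\epsilon/\delta$, then $|\nabla F(x)|\le|\nabla F(x)|_\delta+\epsilon$. The lower bound therefore follows from Theorem 3.4 at accuracy $2\epsilon$, for which $T=T_\delta/4$.

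For the upper bound, put
$$
m=\lceil(128\sigma/\epsilon)^{p'}\rceil,\qquad b=\sigma m^{1/p},\qquad D=\delta/m.
$$
Starting from $y_0=x$ and $d_1=0$, repeat the following for $t=1,\dots,m$. Draw $z_t$ uniformly from the segment between $y_{t-1}$ and $y_t=y_{t-1}+d_t$, and set
$$
g_t=\operatorname{clip}_b\big(g(z_t,\xi_t)\big),\qquad
d_{t+1}=\operatorname{clip}_D\left(d_t-\frac Dbg_t\right).
$$
Define $A_0(x)=y_m$. All the points $y_t$ and $z_t$ lie within distance $\delta$ of $x$.

Conditionally on the past and on $z_t$, the second moment of $g_t$ is at most $\sigma^pb^{2-p}=b^2/m$. Its bias is at most $\sigma^pb^{1-p}=b/m$. Consequently,
$$
\mathbb E\left|\sum_t\big(g_t-\nabla F(z_t)\big)\right|\le2b.
$$
The fundamental theorem of calculus and Lemma A.3 now give
$$
\begin{aligned}
\mathbb E[F(x)-F(y_m)]
&=-\mathbb E\sum_t\langle\nabla F(z_t),d_t\rangle\\
&\ge-\mathbb E\sum_t\langle g_t,d_t\rangle-Db\\
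&\ge D\,\mathbb E\left|\sum_t\nabla F(z_t)\right|-4Db\\
&\ge\delta\left(|\nabla F(x)|_\delta-\frac\epsilon{32}\right).
\end{aligned}
$$
Take $\eta=2\delta/\epsilon$. Then $|A_0(x)-x|\le\delta\le G\eta$, and
$$
\frac{\Psi_0(x)}\eta\ge\frac\epsilon2\left(|\nabla F(x)|_\delta-\frac\epsilon{32}\right)-\frac{\epsilon^2}{16}.
$$
Apply Proposition B.1 with $J=\lceil\log_2(64T_\delta)\rceil$ and $\beta=\epsilon/(12G\sqrt J)$. This yields
$$
\mathbb E|\nabla F(\hat x)|_\delta\le\frac\epsilon{32}+\frac\epsilon8+\frac\Delta{\delta2^J}+\frac{9J\beta^2G^2}\epsilon\le\frac\epsilon4.
$$
The expected number of queries is at most $128\,mT_\delta e^{-\rho_\delta/24}$. Two applications of Markov's inequality, as in Appendix B, complete the proof. ∎
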